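# How Much Can We Learn Without Verifying Step by Step? Outcome Supervision and the Moments of the Return

Claude

*Autonomous unpublished manuscript*

## Abstract

Jia, Rakhlin and Xie showed that, under state-action coverage, one label per trajectory is nearly as good as one label per step for maximizing expected return. We determine what else outcome labels reveal about the return of a new policy when step rewards are random. Process supervision learns the whole return distribution at the parametric rate. We prove that, at long horizons, *$n$ outcome labels are worth $\Theta(\log n)$ moments of that distribution and nothing more*. This characterizes the minimax error of every functional of the return. An expected utility can be evaluated from polynomially many outcomes if and only if the utility is analytic, and optimizing conditional value at risk takes $\exp(\Theta(1/\varepsilon))$ outcomes. For step rewards of unit size, we show that the $k$-th moment costs exactly $H^{k+1}$ in the horizon $H$, and that the probability that all steps are correct costs $H^{\Theta(\log(1/\varepsilon))}$. One algorithm attains all the upper bounds, with general function approximation, unknown transitions and single-policy coverage.

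## 1 Introduction

A multi-step solution can be graded in two ways:

- *Outcome supervision* reveals the total reward.
- *Process supervision* reveals the reward of every step.

Jia, Rakhlin and Xie (2025) proved that, offline, the cheaper label loses only a polynomial factor in the horizon. Their theorem concerns the expected return. Deployment often depends on other quantities, such as the chance that every step is correct or the average of the worst outcomes.

When step rewards are deterministic, their Change of Trajectory Measure Lemma already controls the return distribution in Wasserstein distance. However, rewards are often random given the recorded state: a tool call may fail, and its cost may vary. The outcome is then a sum of random variables. Noise from actions that the behavior policy takes, and a new policy would avoid, blurs the rest of the sum. We ask which properties of the new policy's return survive this blurring.

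### 1.1 Our Results

1. **Every functional of the return (Section 3).** Outcome data determine the first $\Omega(\log n)$ moments of the return of every covered policy (Theorem 1). Conversely, *any* two distributions that agree on $O(\log n)$ moments are the returns of one policy in two indistinguishable MDPs (Theorem 2).
2. **The exact cost in the horizon (Section 4).** With step rewards in $[0,1]$, distinguishing two returns whose moments first differ at order $k$, by $\gamma$, takes $\Theta_k(CH^{k+1}/\gamma^2)$ trajectories in the worst case (Theorem 3). Here $C$ is the state-action concentrability.
3. **How often to verify (Section 3.4).** Revealing the running total every $\Theta(\log n)$ steps is necessary and sufficient to restore polynomial rates, when the behavior policy gives each action constant probability.

The table lists consequences for long horizons. In every row, process supervision needs only $O(CH^2/\varepsilon^2)$ trajectories. Model-class complexity is omitted.

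| Target | Trajectories under outcome supervision |
|---|---|
| Analytic utility | $CH^2\cdot\mathrm{poly}(1/\varepsilon)$ |
| Any other continuous utility | Superpolynomial |
| CVaR, or the return law in Wasserstein distance | $\exp(\Theta(1/\varepsilon))$, up to a factor $CH^2$ |
| $k$-th moment, unit step rewards | $\Theta_k(CH^{k+1}/\varepsilon^2)$ |
| All steps correct, binary step rewards | $H^{\Theta(\log(1/\varepsilon))}$, up to a factor $C$ |

### 1.2 Notation

The symbol $\lesssim$ hides a universal constant, and $\lesssim_k$ a constant depending only on $k$. We write $\mathrm{TV}$ for total variation and $D_{\mathrm H}^2(p,q)=\int(\sqrt{dp}-\sqrt{dq})^2$, so that $\mathrm{TV}^2\le D_{\mathrm H}^2\le2\mathrm{TV}$. For a function $U$ on $[0,1]$, $E_k(U)$ is its uniform distance from the polynomials of degree at most $k$.

## 2 Background

### 2.1 Markov Decision Processes

States and actions are countable, the states are arranged in $H$ layers, and $s_1$ is fixed. A trajectory $\tau=(s_1,a_1,\dots,s_H,a_H)$ is a path in a known graph of allowed transitions. A model $M=(P,\nu)$ consists of transition probabilities on this graph and reward laws $\nu(s,a)$ on $[0,1]$. Given $\tau$, the rewards $r_h\sim\nu(s_h,a_h)$ are independent. The return $R=\sum_hr_h$ therefore has conditional law
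$$Q_\tau=\nu(s_1,a_1)*\cdots*\nu(s_H,a_H).$$

A policy may depend on all past states and actions, but does not see step rewards. Its return law is $L_M(\pi)=\mathbb E_{\tau\sim\pi}[Q_\tau]$. An *objective* is a bounded real functional $\Phi$ of this law. Examples are an expected utility $\int U\,dp$ and
$$\mathrm{CVaR}_\alpha(p)=\max_{t\in[0,1]}\Big\{t-\frac1\alpha\int(t-x)_+\,dp(x)\Big\}.$$

In Section 3 we use the normalization of Jia et al.: every $Q_\tau$ is supported on $[0,1]$. Section 4 drops it.

### 2.2 Supervision and Coverage

The learner has a finite class $\mathcal M$ containing the true model $M^\star$, and $n$ independent trajectories from a Markov behavior policy $\mu$. Each trajectory comes with $R$ under outcome supervision, and with $(r_1,\dots,r_H)$ under process supervision. With $d^\pi$ the occupancy measure in the true model, put
$$C_\pi=\sup_{s,a}\frac{d^\pi(s,a)}{d^\mu(s,a)},\qquad \beta=\log\frac{|\mathcal M|}{\delta}.$$

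### 2.3 Moment Closeness

For laws $p,q$ on $[0,1]$, let
$$d_k(p,q)=\sup\Big\{\Big|\int F\,d(p-q)\Big|:\ F\text{ a polynomial},\ \deg F\le k,\ \sup_{[0,1]}|F|\le1\Big\}.$$
Call $p$ and $q$ *$k$-close* if $d_k(p,q)\le e^{-k}$. The uncertainty that $k$ moments leave about $\Phi$ is
$$\omega_k(\Phi)=\sup\{|\Phi(p)-\Phi(q)|:\ p,q\text{ are }k\text{-close}\}.$$

## 3 Outcome Labels Are Worth Logarithmically Many Moments

### 3.1 Learning the Return Distribution from Total Reward

We use pessimistic maximum likelihood (Uehara and Sun, 2022), with the convolution $Q_\tau$ as the likelihood of the label. The algorithm does not need to know $\mu$.

> **Algorithm 1: Pessimistic likelihood with total rewards**
>
> 1. For each $M\in\mathcal M$, compute
> $$\mathcal L(M)=\sum_{(\tau,R)}\Big[\sum_{h<H}\log P_M(s_{h+1}\mid s_h,a_h)+\log\frac{dQ^M_\tau}{d\sum_{M'}Q^{M'}_\tau}(R)\Big].$$
> 2. Set $\mathcal V=\{M:\mathcal L(M)\ge\max_{M'}\mathcal L(M')-2\beta\}$.
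> 3. Output $\hat\pi\in\arg\max_\pi\min_{M\in\mathcal V}\Phi(L_M(\pi))$.

If the maximum is not attained, a near-maximizer adds an arbitrarily small error.

**Theorem 1 (Upper bound).** *Let $k_\pi=\max\big\{0,\big\lfloor\frac1{50}\log\frac{n}{H^2C_\pi\beta}\big\rfloor\big\}$. With probability at least $1-\delta$, for every policy $\pi$ and every $M\in\mathcal V$, the laws $L_M(\pi)$ and $L_{M^\star}(\pi)$ are $k_\pi$-close. Hence, for every objective $\Phi$,*
$$|\Phi(L_M(\pi))-\Phi(L_{M^\star}(\pi))|\le\omega_{k_\pi}(\Phi),\qquad \Phi(L_{M^\star}(\pi))-\Phi(L_{M^\star}(\hat\pi))\le\omega_{k_\pi}(\Phi).$$

**Theorem 2 (Lower bound).** *Let $\ell=\lceil2\log(21n)\rceil$ and $H\ge4\ell+2$. Let $p,q$ be any two $100\ell$-close laws on $[0,1]$. There are models $M,M'$ with two actions and at most two states per layer such that, for the uniform behavior policy:*

1. *every policy has concentrability at most $2$;*
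2. *one fixed policy has return law $p$ in $M$ and $q$ in $M'$;*
3. *the laws of $n$ outcome-labeled trajectories are within total variation $1/3$.*

*Hence every estimator of that policy's objective errs by at least $|\Phi(p)-\Phi(q)|/2$, with probability at least $1/3$, in one of the models.*

**Statistical efficiency.** Fix a coverage bound $C\ge2$ and $\delta<1/3$, and allow classes of size at least two. Suppose $n\ge(H^2C\beta)^2$ and $H\ge4\ell+2$. The theorems give, for *every* objective,
$$\tfrac12\,\omega_{100\ell}(\Phi)\ \le\ \text{minimax evaluation error}\ \le\ \omega_{\lfloor(\log n)/100\rfloor}(\Phi).$$
Both indices are $\Theta(\log n)$. The condition on $H$ excludes only sample sizes exponential in the horizon.

**Corollary 1.**

1. *For continuous $U$ and $\Phi(p)=\int U\,dp$,*
$$2E_k(U)\le\omega_k(\Phi)\le2E_k(U)+2\|U\|_\infty e^{-k}.$$
2. *This objective can be evaluated to accuracy $\varepsilon$, with probability $3/4$, from $\mathrm{poly}(H,C_\pi,\log|\mathcal M|,1/\varepsilon)$ outcomes if and only if $U$ extends analytically to a neighborhood of $[0,1]$.*
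3. *Fix $\alpha\in(0,1/2]$ and $C\ge4$. In the range above, the minimax error is $\Theta(1/\log n)$ for estimating the return law in $1$-Wasserstein distance, for evaluating $\mathrm{CVaR}_\alpha$, and for optimizing $\mathrm{CVaR}_\alpha$ against a covered optimal policy.*

The proofs are in Appendix A.

### 3.2 Change of Trajectory Measure for Distributions

We first record the additive lemma in the forms we need. Write $f(\tau)=\sum_hf(s_h,a_h)$.

**Lemma 1.** *For bounded real $f$, Markov $\mu$ and any $\pi$,*
$$\mathbb E_\pi f(\tau)^2\le HC_\pi\,\mathbb E_\mu f(\tau)^2,\qquad \mathbb E_\pi[1\wedge f(\tau)^2]\le10HC_\pi\,\mathbb E_\mu[1\wedge f(\tau)^2].$$

Jia et al. proved the first inequality with a factor of order $H^3$. Yuan et al. (2025) obtained linear dependence on $H$ for $(\mathbb E_\pi f(\tau))^2$.

The next lemma transfers return distributions. Given two models $M,M'$, let $\Delta$ be the Hellinger distance between their laws of $(\tau,R)$ under $\mu$. With $C_\pi$ computed in $M$, put
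$$\zeta=H\sqrt{C_\pi}\,\Delta.$$

**Lemma 2 (Distributional change of trajectory measure).** *For all $\lambda\ge0$ and $k\ge0$,*
$$\Big|\int e^{-\lambda x}\,d\big(L_M(\pi)-L_{M'}(\pi)\big)\Big|\le2e^\lambda\zeta,\qquad d_k\big(L_M(\pi),L_{M'}(\pi)\big)\le10\cdot15^k\zeta^{1/4}.$$

The first inequality shows that exponential utilities keep the parametric rate.

### 3.3 Proof Sketch

**Insight I: Laplace transforms can be stitched.** The logarithm of the Laplace transform of $Q_\tau$ is a sum over steps, so Lemma 1 applies to it. The transform stays in $[e^{-\lambda},1]$, so taking logarithms amplifies errors by at most $e^\lambda$. The data therefore control $\lambda$ up to order $\log n$, and with it that many moments.

**Insight II: The behavior policy is a low-pass filter.** Suppose one action adds a little uniform noise and the other adds none. The target policy never adds noise, and the behavior policy adds it about half the time. Coverage is $2$. Yet after $\ell$ noisy steps, every test of the data is exponentially close to a polynomial of degree $O(\ell)$ in the noiseless return.

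### 3.4 Extension to Occasional Verification

Suppose the steps are split into consecutive blocks of length at most $m$, and the total reward of each block is revealed. Process supervision is the case $m=1$.

**Proposition 1.** *Assume $\mu(a\mid s)\ge1/B$ for all $s,a$; this is not needed when $m=1$. Run Algorithm 1 with the likelihood of the block totals. With probability at least $1-\delta$, all $\pi$ and $M\in\mathcal V$ satisfy*
$$\mathrm{TV}\big(L_M(\pi),L_{M^\star}(\pi)\big)\le8H\sqrt{C_\pi B^{m-1}\beta/n}.$$

Blocks of length $\frac12\log_Bn$ thus give a polynomial rate for the whole distribution. Blocks of length $4\ell+2=O(\log n)$ do not, because the instance of Theorem 2 fits inside one block.

## 4 The Exact Cost in the Horizon

We now let every step pay a reward in $[0,1]$, so behavior returns can be as large as $H$.

### 4.1 Matching Bounds for Every Moment

**Theorem 3.** *Fix $k\ge1$.*

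1. *Suppose $L_M(\pi)$ is supported on $[0,1]$ for all $M\in\mathcal M$. With probability at least $1-\delta$, every $M\in\mathcal V$ satisfies*
$$\Big|\int x^k\,d\big(L_M(\pi)-L_{M^\star}(\pi)\big)\Big|\lesssim_k\sqrt{\frac{C_\pi H^{k+1}\beta}{n}}.$$
2. *Let $p,q$ be any laws on $[0,1]$ whose moments first differ at order $k$, by $\gamma>0$. Let $C\ge4$ and $H\ge\max\{H_0(k),\gamma^{-2}\}$. There are two models with the same deterministic transitions and at most three states per layer, a Markov $\mu$, and a policy with $C_\pi\le C$ whose return laws are $p$ and $q$, with the following property. Any test between the models with error probabilities at most $1/3$ needs*
$$n\gtrsim_kCH^{k+1}/\gamma^2.$$

The bounds match in $C$, $H$ and $\gamma$. So the polynomial loss in the horizon, which Jia et al. identified for the mean, gains one degree with each further moment.

The factor $H^k$ comes from noise of variance $H$. The remaining factor $H$ comes from a cancellation between steps. The target policy collects a single reward, with law $p$ or $q$. We arrange the other rewards so that the behavior policy sees this difference split into order $H$ small pieces with independent signs.

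### 4.2 The Probability That Every Step Is Correct

Suppose every step reward is Bernoulli, with $1$ meaning correct. The outcome counts the correct steps, and the objective is $\Pr_\pi(R=H)$.

**Theorem 4.** *For $H\ge2$ and $\varepsilon\le1/4$, Algorithm 1 evaluates and competes with $\pi$ to accuracy $\varepsilon$, with probability at least $1-\delta$, using $H^{O(\log(1/\varepsilon))}C_\pi\beta$ trajectories.*

*Conversely, for large $H$ and $4^{-\sqrt H}\le\varepsilon\le1/4$, each task needs $H^{\Omega(\log(1/\varepsilon))}$ trajectories to succeed with probability $3/4$. This holds on a class of two models with deterministic transitions in which every policy has $C_\pi\le4$.*

The proofs are in Appendix B.

## 5 Related Work

**Process vs. outcome supervision.** Jia et al. (2025) is the closest work. Yuan et al. (2025) sharpened its lemma, and Chen et al. (2025) treated online learning. Ren and Xie (2026) gave matching bounds for expected return from noisy labels. They also studied nonlinear aggregates of deterministic latent rewards, and proved an $\Omega(2^H)$ lower bound when the label itself is the all-success indicator. In our lower bounds the label is the exact sum, and the difficulty comes from the objective.

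**Distributional offline RL.** Return distributions and risk measures are usually learned from per-step rewards (Wu et al., 2023; Wang et al., 2026). Chandak et al. (2021) need only returns, but use trajectory-level importance weights. We know of no earlier characterization for outcome labels under state-action coverage.

**Deconvolution and moment methods.** Logarithmic rates are classical in deconvolution with smooth noise (Carroll and Hall, 1988; Fan, 1991). Here the noise is unknown and varies with the trajectory, and the target's trajectories may never be observed. We use moment-matching duality from Lepski et al. (1999), and the Hermite comparison of Gaussian mixtures as in Wu and Yang (2020). Theorem 4 uses truncated inclusion–exclusion as in Even et al. (1992), and Chebyshev-root parameters as in Diakonikolas et al. (2016).

## 6 Conclusion

The equivalence of outcome and process supervision extends from the mean to exactly the analytic utilities. For tail risk, intermediate verification is exponentially more efficient.

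The constants in the two $\Theta(\log n)$ indices do not match. Our upper bounds assume a realizable class of reward laws and conditionally independent rewards, and they do not address computation.

# Appendix

## A Missing Proofs in Section 3

### A.1 Standard Tools

We use three facts from approximation theory (Cheney, 1966; DeVore and Lorentz, 1993).

- **Jackson.** If $\psi\in C^\ell[0,1]$ and $k>\ell$, then $E_k(\psi)\le\|\psi^{(\ell)}\|_\infty/(k-\ell)^\ell$. If $\psi$ is $1$-Lipschitz, then $E_k(\psi)\le1/(k+1)$.
- **Bernstein.** A polynomial of degree $k$ bounded by $1$ on $[0,1]$ has modulus at most $(4|z|+3)^k$ at $z\in\mathbb C$. A continuous $U$ extends analytically near $[0,1]$ if and only if $E_k(U)$ decays geometrically. The best degree-$k$ error for $|x|$ on $[-1,1]$ is $\gtrsim1/k$.
- **Duality.** For continuous $U$, $2E_k(U)$ is the maximum of $\int U\,d(p-q)$ over laws with the same first $k$ moments.

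**Likelihood.** Let $\Delta_M$ be the Hellinger distance between the one-sample laws of $M$ and $M^\star$. Then
$$\mathbb E\,e^{(\mathcal L(M)-\mathcal L(M^\star))/2}=(1-\Delta_M^2/2)^n.$$
By Markov's inequality and a union bound, with probability at least $1-\delta$ every $M$ satisfies $\mathcal L(M)-\mathcal L(M^\star)\le2\beta-n\Delta_M^2$. On this event,
$$M^\star\in\mathcal V,\qquad \Delta_M^2\le4\beta/n\quad\text{for all }M\in\mathcal V.\tag{1}$$

**Conditioning.** Consider two joint laws at Hellinger distance at most $\Delta$. Replacing the first marginal of one by that of the other moves it by at most $\Delta$. Their conditional laws therefore have mean squared Hellinger distance at most $4\Delta^2$. For two models $M,M'$, with expectations taken in $M$, this gives
$$\mathbb E_\mu D_{\mathrm H}^2(Q_\tau,Q'_\tau)\le4\Delta^2.\tag{2}$$
The same bound holds for the transition laws at each layer. Coupling the trajectories step by step and applying Cauchy–Schwarz with the coverage bound gives
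$$\mathrm{TV}\big(\mathbb P^\pi_M(\tau\in\cdot),\mathbb P^\pi_{M'}(\tau\in\cdot)\big)\le\sum_h\mathbb E_\pi\mathrm{TV}\big(P(\cdot\mid s_h,a_h),P'(\cdot\mid s_h,a_h)\big)\le2\zeta.\tag{3}$$

### A.2 Proof of Lemma 1

Let $V(s_h)=\mathbb E_\mu[\exp(i\sum_{t\ge h}f(s_t,a_t))\mid s_h]$ and $V(s_{H+1})=1$. Put $X_0=1$ and
$$X_h=\exp\Big(i\sum_{t\le h}f(s_t,a_t)\Big)V(s_{h+1}),\qquad D_h=X_h-X_{h-1}.$$
Since $\mu$ is Markov, $X_1,\dots,X_H$ is a martingale under $\mu$. Thus $D_1,\dots,D_H$ are orthogonal.

The prefix factor has modulus one, so $|D_h|$ depends only on $(s_h,a_h,s_{h+1})$. The law of this triple under $\pi$ is at most $C_\pi$ times its law under $\mu$. Hence
$$\mathbb E_\pi|e^{if(\tau)}-1|^2\le H\sum_h\mathbb E_\pi|D_h|^2\le HC_\pi\,\mathbb E_\mu|e^{if(\tau)}-1|^2.$$

Replace $f$ by $tf$. Dividing by $t^2$ and letting $t\to0$ gives the first claim. Integrating over $t\in[0,1]$ gives the second, because
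$$0.3(1\wedge y^2)\le\int_0^1|e^{ity}-1|^2dt=2\Big(1-\frac{\sin y}y\Big)\le3(1\wedge y^2).\qquad\blacksquare$$

### A.3 Proof of Lemma 2

Set
$$f(s,a)=\log\int e^{-\lambda x}d\nu(s,a)-\log\int e^{-\lambda x}d\nu'(s,a).$$
Let $v_\tau=\int e^{-\lambda x}dQ_\tau$, and define $v'_\tau$ likewise. By independence, $f(\tau)=\log v_\tau-\log v'_\tau$. Both transforms lie in $[e^{-\lambda},1]$, so
$$|v_\tau-v'_\tau|\le|f(\tau)|\le(e^\lambda-1)\,\mathrm{TV}(Q_\tau,Q'_\tau).$$
Lemma 1 and (2) give $\mathbb E_\pi|v_\tau-v'_\tau|\le2(e^\lambda-1)\zeta$. By (3), changing the trajectory law costs at most $2\zeta$ more. This proves the first inequality.

For the second, let $\eta=L_M(\pi)-L_{M'}(\pi)$ and $u(x)=1-e^{-x/4}\in[0,1/4]$. The range of $u$, the binomial expansion and the first inequality give
$$\Big|\int u^j\,d\eta\Big|\le\min\big\{4^{-j},\,2\zeta(1+e^{1/4})^j\big\}\le(2\zeta)^{1/4}(7/16)^j.$$
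The last step uses $\min\{a,b\}\le a^{3/4}b^{1/4}$.

Let $F$ be a polynomial of degree at most $k$ bounded by $1$ on $[0,1]$. Expand $F(-4\log(1-u))=\sum_jc_ju^j$. On the complex circle $|u|=1/2$, the argument of $F$ has modulus at most $4\log2$. Bernstein's bound there is at most $15^k$, so Cauchy's estimate gives $|c_j|\le15^k2^j$. Therefore
$$\Big|\int F\,d\eta\Big|\le15^k(2\zeta)^{1/4}\sum_{j\ge0}(7/8)^j\le10\cdot15^k\zeta^{1/4}.\qquad\blacksquare$$

### A.4 Proof of Theorem 1

Work on the event (1) and write $k=k_\pi$. All pairs of laws are $0$-close, so assume $k\ge1$. Then $\zeta\le2e^{-25k}$, and Lemma 2 gives
$$d_k\le12\cdot15^ke^{-6.25k}\le e^{-k}.$$
The evaluation bound follows from the definition of $\omega_k$. Since $M^\star\in\mathcal V$,
$$\Phi(L_{M^\star}(\hat\pi))\ge\min_{M\in\mathcal V}\Phi(L_M(\hat\pi))\ge\min_{M\in\mathcal V}\Phi(L_M(\pi))\ge\Phi(L_{M^\star}(\pi))-\omega_k(\Phi).\qquad\blacksquare$$

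### A.5 Proof of Theorem 2

Let $w=1/(12\ell)$, and let $N_j$ be a sum of $j$ independent uniform variables on $[0,w]$. Differentiating a convolution with one such variable gives a finite difference divided by $w$. So for measurable $g:\mathbb R\to[0,1]$ and $j>\ell$, the function $G(x)=\mathbb E\,g(x\pm N_j)$ is $C^\ell$, with
$$\|G^{(i)}\|_\infty\le(24\ell)^i\qquad(0\le i\le\ell).\tag{4}$$

Define $\chi(x)=\Pr(1/3+N_{4\ell}>x)$. It equals $1$ on $[0,1/3]$ and $0$ on $[2/3,1]$. Both $\chi$ and $1-\chi$ satisfy (4).

**Construction.** Draw $X\sim p$, and label it *low* with probability $\chi(X)$ and *high* otherwise. The model $M$ has one lane of states for each label. Step 1 pays nothing and moves to a lane with the marginal probability of its label. Step 2 uses the conditional law of $X$ given the label. The rewards are:

| | Step 2 | Next $4\ell$ steps, action 1 | Next $4\ell$ steps, action 0 |
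|---|---|---|---|
| Low lane | $X$ | $0$ | $\mathrm{Unif}[0,w]$ |
| High lane | $X-1/3$ | $w$ | $\mathrm{Unif}[0,w]$ |

Any later steps pay nothing. If a lane has probability zero, its step 2 pays nothing. Define $M'$ in the same way from $q$.

Step 2 pays a reward in $[0,2/3]$ and $4\ell w=1/3$, so all returns lie in $[0,1]$. Actions do not affect states, so every policy has concentrability at most $2$. Always playing $1$ gives return exactly $X$.

**Indistinguishability.** The action sequence has the same law in both models, so condition on it. Let $j$ be the number of noisy steps. By Hoeffding's inequality, $\Pr(j\le\ell)\le e^{-\ell/2}$.

Suppose $j>\ell$. Any $[0,1]$-valued test $g$ of the lane and the outcome has expectation $\int\psi\,dp$ in $M$ and $\int\psi\,dq$ in $M'$, where
$$\psi(x)=\chi(x)\,\mathbb E\,g(\mathrm{low},x+N_j)+(1-\chi(x))\,\mathbb E\,g(\mathrm{high},x-N_j).$$
By (4) and the Leibniz rule, $\|\psi^{(\ell)}\|_\infty\le2(48\ell)^\ell$. Jackson's theorem gives a polynomial of degree $100\ell$ within $2(48/99)^\ell\le2^{1-\ell}$ of $\psi$. This polynomial is bounded by $2$. For one sample, therefore,
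$$\mathrm{TV}\le2d_{100\ell}(p,q)+4\cdot2^{-\ell}+e^{-\ell/2}\le7e^{-\ell/2}.\tag{5}$$
This is at most $1/(3n)$, which proves item 3. Every test between the models then errs with probability at least $1/3$ in one of them, and the estimation bound follows. $\blacksquare$

If $p$ and $q$ are supported on $[1/3,1]$, the same proof works with $\chi\equiv0$. There is then one state per layer, and action $0$ can only lower the return.

### A.6 From Evaluation to Optimization

Suppose $M,M'$ have one state per layer, always playing $1$ gives return laws $p,q$, and action $0$ can only lower the return. Suppose also that $\Phi$ is convex under mixtures and increasing under stochastic dominance.

Add a first step that chooses between a copy of $M$ and a copy of $M'$. Let two new models differ by swapping the copies. Under the uniform policy, concentrability is at most $4$ and the one-sample total variation does not increase.

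Consider a policy that chooses the first copy with probability $\theta$. Its return is dominated by $\theta p+(1-\theta)q$ in one model and by $(1-\theta)p+\theta q$ in the other. Its two objective values thus sum to at most $\Phi(p)+\Phi(q)$. The optimum in each model is $\max\{\Phi(p),\Phi(q)\}$, so the two regrets sum to at least $|\Phi(p)-\Phi(q)|$. Achieving regret below half this gap therefore identifies the model.

### A.7 Proof of Corollary 1

*Part 1.* The lower bound is duality. For the upper bound, replace $U$ by its best approximating polynomial, whose norm is at most $2\|U\|_\infty$.

*Part 2.* If $U$ is analytic, then $\omega_k$ decays geometrically and Theorem 1 gives a polynomial rate.

Conversely, for any $\ell$ take the dual pair for $E_{100\ell}(U)$ and $H=4\ell+2$. By (5), accuracy $E_{100\ell}(U)/2$, if positive, needs $n\ge e^{\ell/2}/21$. A bound $n\le A(H/\varepsilon)^A$ then forces $E_{100\ell}(U)=O(\ell e^{-\ell/(2A)})$. Since $E_k(U)$ is nonincreasing, it decays geometrically, so $U$ is analytic.

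*Part 3.* By part 1 and Jackson's theorem, $k$-close laws are within Wasserstein distance $O(1/(k+1))$. The functional $\mathrm{CVaR}_\alpha$ is $1/\alpha$-Lipschitz in this distance. Theorem 1 gives the upper bounds.

By duality and Bernstein's bound for $|x|$, there are laws $p_0,q_0$ on $[1/2,1]$ with the same first $k$ moments and
$$\int(3/4-x)_+\,d(q_0-p_0)\gtrsim1/k.$$
Put $p=\alpha p_0+(1-\alpha)\delta_{3/4}$ and $q=\alpha q_0+(1-\alpha)\delta_{3/4}$. The point $3/4$ is an $\alpha$-quantile of both, so it attains the maximum defining CVaR. Thus the CVaR gap is $\gtrsim1/k$, and the Wasserstein distance is $\gtrsim\alpha/k$.

Theorem 2 with $k=100\ell$ gives the two estimation bounds. CVaR is increasing, and it is convex as a maximum of affine functionals. Section A.6 gives the optimization bound; its choice can be made at step 1, which is idle when $\chi\equiv0$. $\blacksquare$

### A.8 Proof of Proposition 1

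Statements (1) and (3) hold for the richer data, and (2) holds for each block total given the block's path. The law of that path under $\pi$ is at most $C_\pi B^{m-1}$ times its law under $\mu$. Indeed, the first state-action pair costs $C_\pi$, and each later action costs $B$.

Couple the trajectories, and then the block totals. The coupling fails with probability at most $2\zeta+2H\sqrt{C_\pi B^{m-1}}\,\Delta$. Now apply (1). $\blacksquare$

## B Missing Proofs in Section 4

Lemma 1 and statements (1)–(3) do not use the normalization of Section 3.

### B.1 Proof of Theorem 3, Part 1

Write $\kappa_j$ for the $j$-th cumulant.

**Claim 1.** *If $Q,Q'$ are laws of sums of $H$ independent $[0,1]$-valued variables, then*
$$1\wedge|\kappa_j(Q)-\kappa_j(Q')|\lesssim_jH^{j/2}D_{\mathrm H}(Q,Q').$$

*Proof.* We may assume $D_{\mathrm H}\le1/2$. Each law puts mass at least $15/16$ within $2\sqrt H$ of its mean, so the means differ by at most $4\sqrt H$.

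Let $Y=(R-\mathbb E_QR)/\sqrt H$. By Hoeffding's inequality, its moments up to order $2j$ are $O_j(1)$ under both laws. For $i\le j$, Cauchy–Schwarz gives
$$|\mathbb E_QY^i-\mathbb E_{Q'}Y^i|\le D_{\mathrm H}\sqrt{2\mathbb E_QY^{2i}+2\mathbb E_{Q'}Y^{2i}}\lesssim_jD_{\mathrm H}.$$
The $j$-th cumulant of $Y$ is a fixed polynomial in these moments. Returning to $R$ multiplies cumulant differences by $H^{j/2}$. $\square$

The difference $f_j(\tau)=\kappa_j(Q_\tau)-\kappa_j(Q'_\tau)$ is a sum over steps. Claim 1, inequality (2) and the truncated form of Lemma 1 give
$$\mathbb E_\pi[1\wedge|f_j(\tau)|]\lesssim_j\sqrt{C_\pi H^{j+1}}\,\Delta.$$

Couple the two trajectory laws under $\pi$, so that by (3) they disagree with probability at most $2\zeta$. Each conditional return law is supported on $[0,1]$ almost surely in its own model. When the trajectories agree, the $k$-th moments therefore differ by $\lesssim_k\sum_{j\le k}(1\wedge|f_j(\tau)|)$, since moments are polynomials in bounded cumulants. Otherwise they differ by at most $1$.

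The total difference is $\lesssim_k\sqrt{C_\pi H^{k+1}}\,\Delta$, and (1) completes the proof. $\blacksquare$

### B.2 Proof of Theorem 3, Part 2

We first build bounded noise whose sums are very close to Gaussian.

**Claim 2.** *There are $s=s(k)>0$ and a density $g$ on $[0,1]$ with*
$$\mathrm{TV}\big(g^{*j},\mathcal N(j/2,js^2)\big)\lesssim_kj^{-(k+2)}.$$

*Proof.* Let $K=2k+6$. Choose $s$ so that the $K$ Gaussian quadrature nodes of $\mathcal N(1/2,s^2)$ lie in $(0,1)$. Replace each node by a narrow $\cos^2$ bump, and solve for weights matching the moments of orders $0,\dots,K-1$. The system is a small perturbation of a nonsingular Vandermonde system, so the weights remain positive. The resulting density $g$ has finite Fisher information $I$.

Replace the $j$ summands by Gaussians one at a time, following Lindeberg. For large $j$, split the other summands into $K+1$ groups of comparable size. Stam's inequality states that $1/I(X+Y)\ge1/I(X)+1/I(Y)$ for independent $X,Y$. So each group's density $v$ satisfies $\|v'\|_1\le\sqrt{I(v)}\lesssim_kj^{-1/2}$.

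A $[0,1]$-valued test convolved with these groups thus has $K$-th derivative $O_k(j^{-K/2})$. By Taylor's theorem and moment matching, each replacement costs $O_k(j^{-K/2})$. Sum over the $j$ replacements. $\square$

**Construction.** Let $J=\lceil m/s^2\rceil$, and take the largest $m$ with $1+2m+4J\le H$. For $H\ge H_0(k)$ we have $m\gtrsim_kH$. Put
$$q_t=(1-t/m)\,q+(t/m)\,p\qquad(0\le t\le m).$$

At step 1, which pays nothing, action $1$ enters the construction and action $0$ leads to a lane with no rewards. The behavior policy enters with probability $4/C$ and is uniform afterwards.

Next come $m$ rounds of two steps each. In the first step of round $t$, the state is the previous bit $b_{t-1}$, with $b_0=0$, and the action is $b_t$. In the second step, the state is $b_t$ and the action has no effect. The nonzero reward laws are:

| Step of round $t$ | Condition | In $M$ | In $M'$ |
|---|---|---|---|
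| First | $(b_{t-1},b_t)=(0,1)$ | $p$ | $q_{t-1}$ |
| First | $(b_{t-1},b_t)=(1,0)$ | $q_{t-1}$ | $p$ |
| Second | $b_t=0$ | $q_{t-1}$ | $q_t$ |

Then come $4J$ steps with a single state, in which action $0$ pays a draw from $g$ and action $1$ pays nothing. Any remaining steps pay nothing.

The policy that always plays $1$ has $C_\pi\le C$. It collects one reward, with law $p$ in $M$ and $q_0=q$ in $M'$.

**Cancellation.** For complex $|z|\le1/4$, each transform $\phi_t(z)=\int e^{zx}dq_t$ lies within $1/2$ of $1$. Put $\lambda_t=\log\phi_t-\log\phi_m$, so $\lambda_m=0$. Then
$$|\lambda_{t-1}-\lambda_t|\le\frac{2\rho(z)}m,\qquad \rho(z):=\Big|\int e^{zx}d(q-p)\Big|\le\gamma|z|^k+|z|^{k+1}.$$

Given $b$, the transform of the total reward from the rounds in $M'$ is $e^\Lambda$ times that in $M$. Summation by parts gives
$$\Lambda=\sum_{t=1}^m\Big[(b_t-b_{t-1})\lambda_{t-1}+(1-b_t)(\lambda_t-\lambda_{t-1})\Big]=\sum_{t=1}^m(2b_t-1)(\lambda_{t-1}-\lambda_t).$$
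Under $\mu$ the signs are independent and uniform. Also $|\Lambda|\le2\rho\le1$. Hence
$$\mathbb E_b|e^{\Lambda(z)}-1|^2\le4\,\mathbb E_b|\Lambda(z)|^2\le16\rho(z)^2/m.\tag{6}$$
Differentiating the formula for $\Lambda$ at $0$ shows that the two conditional means differ by at most $1$.

**Gaussian comparison.** Except with probability $e^{-J/2}$, the number $j$ of draws from $g$ is at least $J$. Condition on such a $j$, which is independent of $b$. By Claim 2, replacing their sum by a Gaussian of variance $\sigma^2=js^2\ge m$ costs $O_k(m^{-k-2})$ in squared Hellinger distance.

Given $b$, subtract the conditional mean in $M$ from both round totals and divide by $\sigma$. Call the results $Y$ and $Y'$. There are at most $2m$ summands, so $\mathrm{Var}(Y)\le1/2$, and Hoeffding's lemma gives
$$|\mathbb Ee^{zY}|\le e^{|z|^2/4},\qquad|\mathbb Ee^{zY'}|\le e^{|z|^2/4+|z|}.\tag{7}$$

Let $\varphi$ be the standard normal density. Let $v$ and $\tilde v$ be the densities of $Y$ and $Y'$ after adding an independent standard normal. By Jensen's inequality,
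$$v(x)=\varphi(x)\,\mathbb Ee^{xY-Y^2/2}\ge e^{-1/4}\varphi(x).$$
Expanding in Hermite polynomials gives
$$D_{\mathrm H}^2(v,\tilde v)\lesssim\int\frac{(v-\tilde v)^2}\varphi=\sum_{i\ge0}\frac{(\mathbb EY^i-\mathbb EY'^i)^2}{i!}=\frac1\pi\int_{\mathbb C}|\mathbb Ee^{zY}-\mathbb Ee^{zY'}|^2e^{-|z|^2}dA(z),$$
where $dA$ is area measure.

Now average over $b$. On $|z|\le\sigma/4$, inequalities (6) and (7) bound the integrand by $16\rho(z/\sigma)^2e^{-|z|^2/2}/m$. This region contributes $O_k(\gamma^2m^{-k-1}+m^{-k-2})$. By (7), the remaining region contributes $O(e^{-m/64})$.

The trajectory laws of the two models are identical, so $\Delta^2$ is the average of the conditional squared distances. Including the entry probability,
$$\Delta^2\lesssim_k\frac{\gamma^2H^{-k-1}+H^{-k-2}}C\le\frac{2\gamma^2}{CH^{k+1}}.$$
A test with error probabilities at most $1/3$ requires $n\Delta^2\ge1/9$. $\blacksquare$

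### B.3 Proof of Theorem 4

**Upper bound.** Let $x_h$ be the error probability at $(s_h,a_h)$, and define
$$G_\tau(z)=\prod_h(1-x_hz)=\mathbb E\big[(1-z)^{H-R}\mid\tau\big]=\sum_j(-z)^je_j(\tau).$$
The objective is $\mathbb E_\pi G_\tau(1)$. Primes denote the same quantities in a second model.

On $|z|=1/(2H)$, every power $(1-z)^i$ with $0\le i\le H$ lies within $2/3$ of $1$. The logarithm is $3$-Lipschitz on that disc, so
$$|\log G_\tau(z)-\log G'_\tau(z)|\le4\,\mathrm{TV}(Q_\tau,Q'_\tau).$$
The difference of logarithms is a sum over steps. Apply Lemma 1 to its real and imaginary parts and use (2). Since $|G_\tau|,|G'_\tau|\le e^{1/2}$, this gives $\mathbb E_\pi|G_\tau(z)-G'_\tau(z)|\le14\zeta$. Cauchy's formula then yields
$$\mathbb E_\pi|e_j-e'_j|\le14(2H)^j\zeta.\tag{8}$$

Put $a=\log(2/\varepsilon)$ and $k=\lceil e^2(a+1)\rceil$. We claim that for every $\tau$,
$$|G_\tau(1)-G'_\tau(1)|\le\frac\varepsilon2+\sum_{j=1}^k|e_j-e'_j|.$$
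There are three cases.

- If $e_1,e_1'\ge a$, both values lie in $[0,\varepsilon/2]$.
- If $e_1,e_1'\le a+1$, Bonferroni's inequalities show that keeping only the terms $j<k$ changes each value by at most $(a+1)^k/k!\le e^{-k}\le\varepsilon/4$.
- Otherwise $|e_1-e_1'|>1$, and the claim is trivial.

With (8) and (3), the objectives differ by at most $\varepsilon/2+30(2H)^k\zeta$. By (1), this is at most $\varepsilon$ for the stated sample size. The pessimism argument of Section A.4 gives the optimization guarantee.

**Lower bound.** Let $k=\lfloor\log_4(1/\varepsilon)\rfloor$, and let $T_k$ be the Chebyshev polynomial. The two monic polynomials
$$2^{1-2k}\big(T_k(2x-1)\pm1\big)$$
each have $k$ roots in $[0,1]$, counted with multiplicity, and they differ by the constant $4^{1-k}$.

Use one state per layer and the uniform behavior policy. In the two models, let these two lists of roots be the error probabilities of the first $k$ steps. At each later step, action $1$ is always correct and action $0$ is correct with probability $1/2$.

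For the policy that always plays $1$, the success probabilities are the values of the two polynomials at $x=1$. They differ by $4^{1-k}\ge4\varepsilon$. The probability generating functions of the number of errors in the first $k$ steps differ by $4^{1-k}(1-z)^k$.

Except with probability $e^{-H/16}$, the behavior policy adds $j\ge H/8$ fair coins. Split them into $k$ groups of size at least $\lfloor j/k\rfloor$. The first difference of the $\mathrm{Bin}(i,1/2)$ mass function has $\ell_1$ norm equal to twice its maximum, which is at most $2/\sqrt{i+1}$. Assigning one factor $1-z$ to each group gives, for one sample,
$$\mathrm{TV}\le2(2k/H)^{k/2}+e^{-H/16}.$$
Since $1\le k\le\sqrt H$, this is $H^{-\Omega(k)}$ for large $H$. Evaluation therefore needs $H^{\Omega(k)}$ trajectories.

The objective is linear and increasing, and action $0$ can only lower the return. Section A.6, applied at horizon $H-1$ with an always-correct first step, gives the same bound for optimization. $\blacksquare$
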